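# An Exact Solution to Time-Optimal Teaching of Least-Squares Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can bounded training examples steer a least-squares gradient learner to a prescribed model? Lessard, Zhang and Zhu showed that, in the gradient flow limit, some optimal trajectory lies in a plane. We solve this control problem. For every initial and target model we give an optimal trajectory in elementary functions, up to one scalar equation with a unique root, and we characterize all optimal trajectories. We then treat gradient descent itself. There the planar reduction fails at every stable stepsize, but three dimensions always suffice, and staying in a plane costs at most one example. Finally, we turn the continuous solution into an exact teaching sequence. It is within two examples of the shortest, even for models whose norms are exponentially large in the inverse stepsize.

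## 1 INTRODUCTION

In machine teaching, a teacher designs training data so that a known learner arrives at a chosen model (Goldman and Kearns, 1995; Zhu et al., 2018). A basic sequential example is least-squares gradient descent in $\mathbb R^n$, $n\ge2$:
$$w_{t+1}=w_t+\eta\,(y_t-w_t^\top x_t)\,x_t,\qquad \|x_t\|\le R_x,\quad |y_t|\le R_y. \tag{1}$$
A *task* is a pair $(w_0,w_\star)$. Its teaching dimension $T$ is the least number of steps leading from $w_0$ to $w_\star$. The continuous counterpart is the least time $V=V(w_0,w_\star)$ needed by the gradient flow
$$\dot w=(y-w^\top x)\,x \tag{2}$$
with measurable inputs obeying the same bounds.

Liu et al. (2017) analyzed a greedy teacher for (1). Lessard, Zhang and Zhu (2019), cited below as LZZ, introduced the time-optimal formulation. Their main theorem states that (2) has an optimal trajectory in a 2D subspace. They solve the cases in which state and co-state are parallel. In general position they search numerically, and they observe that the necessary conditions can have several solutions. They also use the 2D reduction for (1), although their proof concerns (2).

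Later work applies optimal control to online poisoning (Zhang et al., 2019) and to the choice of coefficients in a first-order method (Mudrik et al., 2026). To our knowledge, the LZZ theorem remains the strongest structural result for optimal teaching of (1) and (2).

### 1.1 Main Contributions

1. We strengthen the 2D theorem to a complete solution of (2), covering existence, the value $V$, the trajectories and their uniqueness (Theorem 1, Section 3).
2. We extend the 2D theorem to any loss on a linear predictor and show that its discrete analogue holds in dimension three (Theorem 2). For (1), the plane can cost exactly one extra example, and never more (Theorem 3, Section 4).
3. We prove that $T=\frac{2-\eta}{2\eta}V+O\big(1+\eta\log(2+\|w_0\|+\|w_\star\|)\big)$ for unit input bounds and $\eta\le\frac12$. The constants are explicit, the upper bound is constructive, and a logarithmic term is necessary (Theorem 4, Section 4).

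Section 2 collects the control-theoretic background.

## 2 TIME-OPTIMAL CONTROL

Rescaling $w$ by $R_x/R_y$, and both $\eta$ and time by $R_x^2$, lets us assume $R_x=R_y=1$. Write $r=\|w\|$ and $\hat w=w/r$, and let $\omega=\|d\hat w/dt\|$ be the angular speed. By orthogonal symmetry, a task is described by $r_0=\|w_0\|$, $r_\star=\|w_\star\|$ and the angle $\theta\in[0,\pi]$ between the two models. We set $\theta=0$ if either model is zero.

### 2.1 Indirect Methods and Symmetry

The Pontryagin Maximum Principle produces candidate trajectories (Liberzon, 2012). Under rotational symmetry each candidate has a conserved angular momentum, as in Clairaut's relation. Studying the swept angle as a function of this constant is a classical way to find minimizing geodesics on surfaces of revolution (Sinclair and Tanaka, 2007). Bonnard et al. (2021) use rotational symmetry in a minimum-time navigation problem. We borrow this strategy, with the parameter $L$ below as the angular momentum.

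### 2.2 Verification

We prove global optimality by calibration, another classical method: we integrate a pointwise inequality that is tight along the candidate. Define
$$\psi(z)=\max_{A\ge z}\,(A-A^2)=\tfrac14-(z-\tfrac12)_+^2 .$$
This function is concave and nonincreasing. Call a Lipschitz curve *relaxed* if, almost everywhere,
$$w^\top\dot w\le\psi(\|\dot w\|). \tag{3}$$
Every trajectory of (2) is relaxed. Indeed, the residual $e=y-w^\top x$ satisfies $\|\dot w\|\le|e|$ and $w^\top\dot w=e(y-e)\le|e|-e^2$.

Condition (3) implies $r\dot r\le\psi(|\dot r|)$. Hence $\dot r\ge-(1+r)$ always, $\dot r\le1-r$ for $r\le\frac12$, and $\dot r\le1/(4r)$ for $r\ge\frac12$. Equivalently,
$$\frac{d}{dt}\log(1+r)\ge-1,\qquad \frac d{dt}U(r)\le1,\qquad
U(r)=\begin{cases}-\log(1-r),&r\le\frac12,\\ \log2+2r^2-\frac12,&r\ge\frac12.\end{cases} \tag{4}$$

## 3 TEACHING LEAST SQUARES: THE OPTIMAL TRAJECTORIES

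Identify a plane containing $w_0$ and $w_\star$ with $\mathbb C$. For a constant $L>0$ and a parameter $s<\frac12$, put
$$a=1-s,\qquad u=1-2s,\qquad b=\frac{La^2}{u},\qquad \phi=L\Big(\frac su-\frac12\log u\Big),$$
$$t=-\log a+\frac{L^2}{4}\Big(\frac1{2u^2}+\frac2u-\log u\Big). \tag{5}$$

**Proposition 1.** *With time given by (5), the curve $w=(s-ib)e^{i\phi}$ solves (2) for the input $x=e^{i\phi}$, $y=1$. Its radius is $r=\sqrt{s^2+b^2}$. Up to a constant, its polar angle is $\vartheta=\phi+\arctan(s/b)$.*

*Proof.* Let primes denote derivatives in $s$. Then
$$\phi'=\frac{2La}{u^2},\qquad b'=s\phi',\qquad t'=\frac1a+\frac{2L^2a^2}{u^3}>0,\qquad 1+b\phi'=at'.$$
Thus $w'=(1+b\phi')x=at'x$. Since $w^\top x=s$, this is (2). The polar angle follows from $s-ib=-i(b+is)$. ∎

We call these curves and their orthogonal images *spirals*. Along a spiral,
$$\dot r=as/r,\qquad \dot\vartheta=ab/r^2 . \tag{6}$$
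The radius falls from infinity to $L$, reached at $s=0$, and then rises to infinity. So each radius $r\ge L$ is attained at parameters $s_-(r,L)\le0\le s_+(r,L)$.

Let $\Phi(r)=\sqrt{4r^2-1}-\arctan\sqrt{4r^2-1}$ for $r\ge\frac12$, and $\Phi(r)=0$ otherwise. Tasks fall into three regimes. The motions used in the first two appear in Regimes I–IV of LZZ.

**Regime A (funnel): $r_0\le r_\star$ and $\theta\le\Phi(r_\star)-\Phi(r_0)$.** Take $y=1$, and use $x=\hat w$ while $r<\frac12$. If $w_0=0$, start toward $w_\star$. For $r\ge\frac12$, use $x=\big(\frac12\pm i\sqrt{r^2-1/4}\big)\hat w/r$. Then $\frac d{dt}U(r)=1$, and the polar angle has derivative $\pm\Phi'(r)$ with respect to $r$. One suitably timed change of sign gives net angle $\theta$. The duration is
$$U(r_\star)-U(r_0).$$

**Regime B (segment): either $\theta=0$ and $r_0>r_\star$, or**
$$\theta=\pi,\qquad r_\star<\frac12,\qquad \frac12\log\frac{1+2r_0}{1-2r_\star}\le\frac1{r_0}+\frac1{r_\star}. \tag{7}$$
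Hold $x=-\hat w_0$ and $y=1$. The learner moves along a straight line, and the duration is
$$\log\frac{1+r_0}{1+r_\star\cos\theta}.$$

**Regime C (spiral): every other task.** Follow a spiral arc that starts at radius $r_0$, ends at radius $r_\star$, and sweeps exactly the angle $\theta$. The duration is the increment of (5).

**Theorem 1.** *For every task, the trajectory described above exists and is globally optimal in $\mathbb R^n$, even among relaxed curves. Moreover:*

*(a) In Regime A, a trajectory from $w_0$ to $w_\star$ is optimal if and only if $\frac d{dt}U(r)=1$ almost everywhere.*

*(b) In Regime C, exactly one choice of $L$ and parameter interval $[s_0,s_\star]$ meets the stated conditions.*

*(c) In Regimes B and C, the optimal state trajectory is unique, up to orthogonal maps fixing $w_0$ when $\theta=\pi$. In particular, every optimal trajectory is planar.*

The proof is in the appendix. It also shows how to find $L$: one comparison selects between two families of arcs, and within that family the swept angle crosses $\theta$ once. Bisection therefore applies.

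**Feedback form.** A tail of an optimal trajectory is optimal, so Theorem 1 gives a policy. At a state $w$ in Regime C, compute $s_0$ for the task $(w,w_\star)$ and play
$$x=\frac{s_0\hat w+\sqrt{r^2-s_0^2}\;\nu}{r},\qquad y=1.$$
Here $\nu$ is the unit vector orthogonal to $w$ that points toward $w_\star$. If $\theta=\pi$, any unit vector orthogonal to $w$ may be used.

**Other losses.** The explicit formulas are special to least squares, but low dimensionality is not. Let $g(w^\top x,y)$ be the derivative of any loss with respect to the prediction, and let $\lambda$ be a weight decay. Consider the update direction
$$-g(w^\top x,y)\,x-\lambda w,\qquad \|x\|\le1,$$
with labels in an arbitrary set.

**Theorem 2.** *For such a learner, every Lipschitz gradient flow trajectory can be replaced by one in a 2D subspace with the same endpoints and duration. Every gradient descent sequence can be replaced by one in a subspace of dimension at most three with the same endpoints and length.*

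The proof is in the appendix. Its discrete part uses the simplex-by-simplex embedding familiar from graph realizability (Belk and Connelly, 2007).

## 4 DISCRETE TEACHING SEQUENCES

We return to (1) and first determine which steps are possible.

**Proposition 2.** *Let $d=\|w'-w\|$ and $\Delta=\|w'\|^2-\|w\|^2$. One example can move $w$ to $w'$ if and only if*
$$\Delta\le G(d):=\max_{k\ge d}\Big(d^2+2k-\frac{2k^2}\eta\Big)=\begin{cases}d^2+\eta/2,&d\le\eta/2,\\ 2d-(2/\eta-1)d^2,&d\ge\eta/2.\end{cases}$$
*In that case, writing $v=w'-w$, one may use*
$$y=1,\qquad x=\frac{2v}{\eta\big(1+\sqrt{1-4w^\top v/\eta}\big)}. \tag{8}$$

*Proof.* The case $v=0$ is immediate. Otherwise, after possibly negating $(x,y)$, any suitable input has $x=v/k$ with $k\ge d$. The update forces $y=k/\eta+w^\top v/k$. Since $2w^\top v=\Delta-d^2$, the condition $y\le1$ reads $\Delta\le d^2+2k-2k^2/\eta$. This proves necessity.

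Conversely, suppose this inequality holds for some $k\ge d$. Then the larger root of $k^2/\eta-k+w^\top v=0$ is real and at least $d$. That root gives (8). ∎

For $0<\eta<2$, put
$$\ell=\frac{\eta}{2-\eta},\qquad h=2\ell .$$
Then $G$ increases strictly up to $G(\ell)=\ell$ and decreases strictly afterward. A step of maximal norm growth must therefore have length exactly $\ell$, which fixes the angle it turns through. In a plane, only the sign of that turn remains free.

**The cost of staying in a plane.** Let $T_{2D}$ be the least length of a teaching sequence whose states lie in a common 2D subspace.

**Theorem 3.** *If $0<\eta<2$, then $T\le T_{2D}\le T+1$. For every such $\eta$, every $n\ge3$ and every $N\ge2$, there is a nonempty open set of tasks with $T=N$ and $T_{2D}=N+1$. If $\eta\ge2$, then $T_{2D}=T$ for all tasks.*

Thus the dimension three in Theorem 2 cannot be lowered.

**From trajectories to sequences.** To teach (1), sample the trajectory of Theorem 1 at time intervals $h$. Keep the sampled radii, adjust the angles as described in the appendix, and read off the examples from (8). The resulting sequence reaches $w_\star$ exactly and satisfies the upper bound below.

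**Theorem 4.** *Let $0<\eta<1$ and $\sigma=-\log(1-\eta)$. For every task,*
$$V/\sigma\le T\le T_{2D}\le\lceil V/h\rceil+1. \tag{9}$$
*If $\eta\le\frac12$ and $Z=1+\max(r_0,r_\star)^2$, then also*
$$T\ge V/h-18\eta\,(1+\log Z). \tag{10}$$

Both theorems are proved in the appendix. For $\eta\le\frac12$, the series for $\sigma=2\operatorname{artanh}(h/2)$ gives
$$h+h^3/12\le\sigma\le h+h^3/10. \tag{11}$$
Consequently, if either $V\le10/h$ or $18\eta(1+\log Z)\le1$, then
$$\big|\,T-\lceil V/h\rceil\,\big|\le1,$$
and the constructed sequence is within two examples of the shortest.

**Sharpness.** The $+1$ in (9) is needed. Take $\theta=0$, $r_0\ge\frac12$ and $r_\star^2=r_0^2+\ell$. Then $V=h$. A single step would have $d<\ell=\Delta$, which is infeasible, so $T=2$.

A logarithmic term in (10) is also needed. Take $w_\star=0$, so that $V=\log(1+r_0)$. The input $(-\hat w_0,1)$ multiplies $1+r$ by $1-\eta$, and reducing the last label lands exactly at zero. Hence $T=\lceil V/\sigma\rceil$. By (11), $V/h-T\ge\frac\eta{13}\log(1+r_0)-1$.

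### 4.1 Comparison with Numerical Methods

The table evaluates our formulas on the three tasks in Figure 1 of LZZ, where $w_\star=(1,0)$ and $\eta=0.01$. The rounded values are illustrations and play no role in the proofs.

| $w_0$ | $L$ | $V$ | Time reported by LZZ | Range for $T$ from (9) | Length reported by LZZ |
|---|---|---|---|---|---|
| $(0,1)$ | 0.89 | 1.516 | 1.52 | 151–152 | 151 |
| $(0,2.5)$ | 0.97 | 1.532 | 1.53 | 153–154 | 153 |
| $(-1.5,0.5)$ | 0.77 | 2.595 | 2.59 | 259–260 | 259 |

Each reported length meets our lower bound. For the first task with $\eta=0.001$, however, LZZ report 1499 steps, while (9) requires about 1515. That sequence cannot satisfy the constraints exactly; solver tolerance is a likely explanation.

## 5 CONCLUDING REMARKS

Time-optimal teaching of least-squares gradient flow reduces to one scalar equation. Its solution also nearly solves the discrete problem, once a gradient step is counted as $2\eta/(2-\eta)$ units of time.

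We have not determined $T$ exactly for every task. By Theorem 3, a method that does so must account for sequences that leave the plane. It is also open whether the planar problems given by Theorem 2 have explicit solutions for other losses, such as the logistic loss.

## 6 Appendix

### Proof of Theorem 1

The bounds (4) prove optimality in Regime A, statement (a), and optimality in Regime B when $\theta=0$. For the remaining tasks,
$$m:=\min(r_0,r_\star)>0,\qquad \theta>\theta_0:=\big(\Phi(r_\star)-\Phi(r_0)\big)_+ .$$

**Step 1: varying $L$ at a fixed radius.** Fix $r>L$ and let $s=s_\pm(r,L)$. Differentiating $r^2=s^2+b^2$ gives
$$\frac{ds}{dL}=-\frac{b^2}{L\,s\,a\,t'} .$$
So $s_+$ decreases and $s_-$ increases with $L$, and both tend to $0$ as $L\to r$. Set
$$J(s)=-\tfrac12\log(1-2s)-1/s .$$
This function is strictly increasing on $(-\infty,0)$ and on $(0,\frac12)$. Using (6) and $a^2-s^2=u$,
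$$\frac{d\vartheta}{dL}=\frac\phi L-\frac{sb}{Lr^2}-\frac{b^3}{Lsr^2}=\frac su-\frac12\log u-\frac{a^2}{us}=J(s).$$
Likewise, the identity $\frac{a^3}{su^2}=\frac1s+\frac1u+\frac1{4u^2}-\frac14$ gives
$$\frac{dt}{dL}=L\Big(\frac1{4u^2}+\frac1u-\frac12\log u-\frac{a^3}{su^2}\Big)=L\Big(J(s)+\frac14\Big).$$

**Step 2: the limit $L\to0$.** From $L=\sqrt{r^2-s^2}\,u/a^2$ we get $s_-\to-r$ and $s_+\to\min(r,\frac12)$. If $r\ge\frac12$, then along $s_+$ we have $L/u=b/a^2\to2\sqrt{4r^2-1}$, and hence $L\log u\to0$. In the other cases $u$ stays away from zero. Substitution yields
$$(\vartheta,t)\to\big(-\tfrac\pi2,\,-\log(1+r)\big)\ \text{ along }s_-,\qquad
(\vartheta,t)\to\big(\tfrac\pi2+\Phi(r),\,U(r)\big)\ \text{ along }s_+ .$$

**Step 3: counting arcs.** Spiral arcs from radius $r_0$ to radius $r_\star$ form two families, each indexed by $L\in(0,m]$.

- *Direct arcs* use $s_+$ at both ends if $r_0\le r_\star$, and $s_-$ at both ends otherwise. They are single points if $r_0=r_\star$.
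- *Dipping arcs* run from $s_-(r_0,L)$ to $s_+(r_\star,L)$.

Write $\Theta_1,\tau_1$ for the swept angle and duration of a direct arc, and $\Theta_2,\tau_2$ for those of a dipping arc. These functions are continuous on $(0,m]$. The families coincide at $L=m$; call the common angle $\bar\Theta$. By Step 1, on $(0,m)$,
$$\frac{d\Theta_j}{dL}=J(s_\star)-J(s_0),\qquad \frac{d\tau_j}{dL}=L\,\frac{d\Theta_j}{dL}. \tag{12}$$

If $r_0\ne r_\star$, a direct arc has $s_0<s_\star$ with equal signs, so $\Theta_1$ is strictly increasing. On dipping arcs, $s_\star$ decreases and $s_0$ increases with $L$, so $\Theta_2$ is strictly concave. Step 2 gives
$$\Theta_1(0+)=\theta_0,\qquad\Theta_2(0+)=\pi+\Phi(r_\star),\qquad \tau_2(0+)=\log(1+r_0)+U(r_\star).$$
If $r_\star\le\frac12$, the limiting slope of $\Theta_2$ at zero is
$$\frac12\log\frac{1+2r_0}{1-2r_\star}-\frac1{r_0}-\frac1{r_\star},$$
read as $+\infty$ when $r_\star=\frac12$.

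It follows that $\Theta_2<\theta$ on $(0,m]$ under (7), whereas $\Theta_2>\theta$ for all small $L$ in Regime C. The latter regime splits into two cases.

- *Case C1: $\theta\le\bar\Theta$.* There is a unique $L_*$ with $\Theta_1(L_*)=\theta$. By concavity, $\Theta_2>\theta$ on $(0,m)$.
- *Case C2: $\theta>\bar\Theta$.* No direct arc sweeps $\theta$. By concavity, there is a unique $L_*$ with $\Theta_2(L_*)=\theta$, and $\Theta_2-\theta$ changes from positive to negative there.

This proves existence and (b).

**Step 4: a pointwise inequality.** Consider a relaxed curve at a point with $r\ge L>0$. Write $\dot w=\dot r\hat w+r\omega\nu$, where $\nu$ is a unit vector orthogonal to $w$. For either $s=s_\pm(r,L)$, define the unit vector $\xi=(s\hat w+b\nu)/r$, and let $A=\max(\|\dot w\|,\frac12)$. Since $u>0$ and $1+u=2a$, condition (3) gives
$$(w+u\xi)^\top\dot w\le A-A^2+uA=a^2-(A-a)^2\le a^2 .$$
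Divide by $a^2$ and use $ub=La^2$ to obtain
$$P_\pm(r,L)\,\dot r+L\omega\le1,\qquad P_\pm(r,L):=\frac{r^2+us}{ra^2}\Big|_{s=s_\pm(r,L)} . \tag{13}$$

Equality forces $A=a$ and $\xi^\top\dot w=A$. Hence it forces $\dot w=a\xi$, which gives the speeds (6). Conversely, a spiral attains equality with the sign of its own parameter. Applying both signs of (13) to an outgoing spiral shows that $P_+>P_-$ for $r>L$.

**Step 5: optimality.** Take a relaxed curve from $w_0$ to $w_\star$ with duration $t_f$ and minimum radius $\rho\in[0,m]$. Split it at a time when $r=\rho$. For $0<L\le\rho$, integrate (13) with $P_-$ before the split and $P_+$ after it. Since $\int\omega\,dt\ge\theta$,
$$t_f\ge F(L,\rho):=L\theta+\int_{r_0}^{\rho}P_-(r,L)\,dr+\int_\rho^{r_\star}P_+(r,L)\,dr . \tag{14}$$
By Step 4, $F$ is strictly decreasing in $\rho\in[L,m]$. Because (13) is tight along spirals,
$$F(L,m)=\tau_1(L)+L\big(\theta-\Theta_1(L)\big),\qquad f(L):=F(L,L)=\tau_2(L)+L\big(\theta-\Theta_2(L)\big).$$
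Extend $f$ continuously by $f(0)=\log(1+r_0)+U(r_\star)$. Then $t_f\ge f(\rho)$ in all cases, using (4) when $\rho=0$. By (12),
$$\frac{df}{dL}=\theta-\Theta_2(L).$$

The signs found in Step 3 now settle each case.

- Under (7), $f$ is strictly increasing. So $t_f\ge f(0)$, which is the duration of the segment. Equality requires $\rho=0$.
- In Case C2, $f$ has its unique minimum at $L_*$. So $t_f\ge\tau_2(L_*)$, and equality requires $\rho=L_*$.
- In Case C1, $f$ is strictly decreasing. If $\rho<L_*$, then $t_f\ge f(\rho)>f(L_*)\ge F(L_*,m)=\tau_1(L_*)$. If $\rho\ge L_*$, then $t_f\ge F(L_*,\rho)\ge\tau_1(L_*)$, and equality requires $\rho=m$.

**Step 6: uniqueness.** In Regime C, an optimal curve has the minimum radius just identified and attains equality in (14) with $L=L_*$. It therefore obeys (6), with $s_-$ before the split and $s_+$ after it, and $\int\omega\,dt=\theta$.

Its radius is thus monotone on each side of the split. Wherever $r>L_*$, it solves the same separable equation as the radius of the arc. Those stretches take the whole duration of the arc, so no time is left to spend at radius $L_*$. Hence $r(t)$ and $\omega(t)$ agree with those of the arc. Finally, $\int\omega\,dt=\theta$ makes $\hat w$ traverse a shortest great-circle arc. That arc is unique for $\theta<\pi$, and unique up to the stated symmetry for $\theta=\pi$.

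In Regime B, an optimal curve attains equality in the first bound of (4) on its way in. When $\theta=\pi$, it then leaves the origin with equality in the second. In both phases $|\dot r|\ge\frac12$ and $r\dot r=\psi(|\dot r|)$. Since $\psi$ is strictly decreasing on $[\frac12,\infty)$, condition (3) forces $\|\dot w\|=|\dot r|$. The motion is radial, which proves (c). ∎

### Proof of Theorem 2

**Gradient flow.** On each maximal time interval where $w\ne0$, write $x=\alpha\hat w+x_\perp$ with $x_\perp\perp w$. Then $\dot r=-g\alpha-\lambda r$ and $r\omega=|g|\,\|x_\perp\|$. For a measurable sign $\epsilon(t)$, let $\dot\varphi=\epsilon\omega$ and set
$$\tilde w=re^{i\varphi},\qquad \tilde x=(\alpha\pm i\|x_\perp\|)e^{i\varphi},$$
keeping the same labels. The prediction and input norm are unchanged. Choosing the sign in $\tilde x$ according to the sign of $-\epsilon g$ makes $\tilde w$ solve the flow.

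Where $w=0$, set $\tilde w=0$ and $\tilde x=\|x\|$. The curve $\tilde w$ is Lipschitz, since it has the same norm as $w$ everywhere and the same speed off the zero set. Almost everywhere on the zero set, both curves have zero derivative. There $gx=0$, so $g\tilde x=0$ and the flow equation holds.

If $w$ vanishes somewhere, the constants of integration for $\varphi$ can be chosen separately to match each nonzero endpoint. Otherwise $\int\omega\,dt\ge\theta$, and one suitably timed switch of $\epsilon$ gives net angle $\theta$.

**Gradient descent.** Assume $n\ge3$, and fix a 3D subspace $E$ containing $w_0$ and $w_\star$. Starting from $\tilde w_0=w_0$, we construct $\tilde w_t\in E$ with
$$\|\tilde w_t\|=\|w_t\|,\qquad \tilde w_t^\top w_\star=w_t^\top w_\star .$$
These equalities give a linear isometry on $\operatorname{span}\{w_t,w_\star\}$ that fixes $w_\star$ and sends $w_t$ to $\tilde w_t$. Extend it to an isometry $Q$ from $\operatorname{span}\{w_t,w_\star,x_t\}$ into $E$. The example $(Qx_t,y_t)$ produces $\tilde w_{t+1}=Qw_{t+1}$, which preserves both equalities. At the final step they imply $\|\tilde w_t-w_\star\|=0$. ∎

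### Proof of Theorem 3

By Proposition 2, feasibility of a step depends only on its two radii and the angle between its endpoints. If a radius is zero, the angle is immaterial and we assign it the value $\pi$. With this convention, the angles along any sequence from $w_0$ to $w_\star$ sum to at least $\theta$. The bound $T_{2D}\le T+1$ thus follows from the next lemma.

**Lemma 1.** *Let $0<\eta<2$. Suppose radii $r_0,\dots,r_N=r_\star$ and angles $\delta_0,\dots,\delta_{N-1}\in[0,\pi]$ describe feasible steps, with $\sum\delta_t\ge\theta$. Then $T_{2D}\le N+1$.*

*Proof.* With angle $\delta$, step $t$ has length
$$d_t(\delta)=\sqrt{(r_{t+1}-r_t)^2+4r_tr_{t+1}\sin^2(\delta/2)} .$$
This is nondecreasing in $\delta$, and $G$ is unimodal. So the feasible angles form a closed interval; let $\beta_t$ be its left end. If $\sum\beta_t\le\theta$, choose angles in $[\beta_t,\delta_t]$ that sum to $\theta$, and lay out the steps counterclockwise in the plane.

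Otherwise, consider the net angles $S_j=-\sum_{t<j}\beta_t+\sum_{t\ge j}\beta_t$, each realized by a planar sequence. Since $S_0>\theta$ and $S_N<0$, some $j$ satisfies
$$S_j>\theta\ge S_{j+1}=S_j-2\beta_j .$$
One of these two angles is within $\beta_j$ of $\theta$. We correct the error by inserting one rotation at radius $r_j$.

To see that this step is feasible, note that $\beta_j>0$. Minimality of $\beta_j$ gives $d_j(\beta_j)\le\ell$, because $G$ decreases beyond $\ell$. It also gives $r_{j+1}>r_j$, because $G>0$ on $[0,\ell]$. The inserted step has $\Delta=0$ and length at most $2r_j\sin(\beta_j/2)\le d_j(\beta_j)\le\ell$. It is therefore feasible. ∎

**Tasks that need a third dimension.** Fix $N\ge2$ and set $r_\star^2=r_0^2+N\ell$. Since $G\le\ell$, reaching this norm takes at least $N$ steps. With exactly $N$ steps, each has $\Delta=d=\ell$. This determines all radii and all angles $\delta_t$. For large $r_0$ these angles exist, are positive, and sum to less than $\pi$. Planar sequences of length $N$ can then realize only the finitely many values $\theta=|\sum\pm\delta_t|$.

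Take the planar sequence that always turns the same way, and rotate $w_N$ about the axis $w_{N-1}$ in three dimensions. The last step stays feasible. Neither $w_0$ nor $w_N$ lies on the axis, so $\theta$ ranges over a nondegenerate interval. Some task therefore has $T=N<T_{2D}$.

By compactness of the inputs and of the set of planes, the condition $T_{2D}\le N$ is closed. So $T_{2D}>N$ on a neighborhood of this task. Multiply its whole sequence by a constant $c<1$, close enough to $1$ that the task stays in that neighborhood. Each step now satisfies
$$\Delta=c^2\ell<(2c-c^2)\ell\le G(c\ell).$$
The strict inequality survives small perturbations of both endpoints. We obtain an open set on which $T\le N<T_{2D}\le T+1$, as required.

**Large stepsizes.** For $\eta\ge2$, the function $G$ is increasing, so enlarging the angle of a step preserves feasibility. Equivalently, the angles between consecutive points $(-1)^tw_t$ may be reduced freely. Reduce them until their sum equals the angle between the first and last of these points, and lay them out in a plane. Undoing the signs gives a planar teaching sequence of the same length. ∎

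### Proof of Theorem 4

**Lower bound in (9).** Holding an input with $x\ne0$ in (2) for time
$$-\log(1-\eta\|x\|^2)/\|x\|^2\le\sigma \tag{15}$$
reproduces one step of (1). Hence $V\le\sigma T$.

**Upper bound in (9).** Let $N=\lceil V/h\rceil$. Extend the optimal trajectory by resting at $w_\star$, and sample it at times $0,h,\dots,Nh$. For consecutive samples with radii $r,r'$, condition (3), Jensen's inequality and monotonicity of $\psi$ give
$$\Delta\le2\int\psi(\|\dot w\|)\,dt\le2h\,\psi(d/h).$$

If $d\ge\ell$, the right side equals $2d-d^2/\ell=G(d)$, so the step is feasible.

If $d<\ell$, we have $\Delta\le\ell$. Keep both radii and enlarge the angle until the length is $d'=\min(\ell,r+r')$. If $d'=\ell$, then $\Delta\le G(d')$. Otherwise $d'=r+r'<\ell<1$, and
$$\Delta\le d'^2\le d'\le2d'-d'^2/\ell\le G(d').$$

All $N$ steps are now feasible, and their angles sum to at least $\theta$. Lemma 1 proves (9).

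For (10), assume $\eta\le\frac12$, so that $h\le\frac43\eta\le\frac23$. We need a sharper estimate than (15).

**Lemma 2.** *If a step of (1) with residual $e=y-w^\top x$ moves $w$ to $w'$, then*
$$V(w,w')\le h+h^3\,\frac{1+e^2}{1+\|w\|^2}.$$

*Proof.* The case $e=0$ is trivial. If $\|x\|^2\le\frac12$, the time (15) is at most $\eta/(1-\eta/2)=h$. So assume $e\ne0$ and $\|x\|^2>\frac12$. Let $q$ be the component of $w$ orthogonal to $x$, and put $c=\|q\|$. We claim that
$$V(w,w')\le h+\tfrac12h^3\min\{\tfrac15,\ e^2/c^2\}, \tag{16}$$
where $e^2/c^2=\infty$ if $c=0$. By (11) and (15), it suffices to treat $e^2/c^2<\frac15$.

Let $v=w'-w$, $k=\eta|e|\ge d$ and $\epsilon=d^2/c^2\le h^2e^2/c^2\le1$. Expanding (1) gives
$$\Delta\le2k-2k^2/h . \tag{17}$$
Join $w$ to $w'$ by the parabola
$$\gamma(z)=\tfrac12(w+w')+zv+\tfrac\epsilon2\big(\tfrac14-z^2\big)q,\qquad |z|\le\tfrac12 .$$
Put $K=k\sqrt{1+\epsilon/4}$ and $\tau=h(1+\epsilon/2)$. Then $\|\gamma'\|=d\sqrt{1+\epsilon z^2}\le K$, and
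$$\gamma^\top\gamma'=\frac\Delta2-\frac{\epsilon d^2}2\,z\Big(\frac14-z^2\Big)\le k-\frac{k^2}h\Big(1-\frac\epsilon{16}\Big)\le K-\frac{K^2}\tau .$$
The last inequality uses $(1-\epsilon/16)(1+\epsilon/2)\ge1+\epsilon/4$. Traversed uniformly in $z$ over time $\tau$, the parabola satisfies (3): take $A=K/\tau$ in the definition of $\psi$. Theorem 1 gives $V(w,w')\le\tau$, which proves (16).

Finally, $\|w\|^2=c^2+(y-e)^2/\|x\|^2\le c^2+4+4e^2$. The smaller of two ratios is at most their mediant, so
$$\min\Big\{\frac15,\frac{e^2}{c^2}\Big\}\le\frac{(5+4e^2)/5+e^2}{5+4e^2+c^2}\le\frac{2(1+e^2)}{1+\|w\|^2}.\qquad∎$$

**Proof of (10).** Take a shortest teaching sequence and put $z_t=1+\|w_t\|^2$. By (17),
$$z_{t+1}-z_t\le\eta\big(2|e_t|-\tfrac32e_t^2\big)\le\eta(2-e_t^2).$$
Since $\log(z_{t+1}/z_t)\le(z_{t+1}-z_t)/z_t$, it follows that
$$\frac{1+e_t^2}{z_t}\le\frac3{z_t}-\frac1\eta\log\frac{z_{t+1}}{z_t}.$$
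Summing Lemma 2 along the sequence yields
$$V\le hT+\frac{h^3}\eta\log Z+3h^3\sum_{t<T}\frac1{z_t}. \tag{18}$$

It remains to bound the last sum. Fix $z\ge1$, and take two models whose radii $r,r'$ are at most $\sqrt{z-1}$. Going through the origin joins them in time at most
$$\log(1+r)+U(r')\le z/2+\log2+2(z-1).$$
By (9) and $3h\le2$, a shortest sequence between them has at most $4z/h$ states. Every contiguous part of a shortest sequence is itself shortest. Applying this to the first and last indices with $z_t\le z$ shows that there are at most $4z/h$ such indices.

In particular, $hT\le4Z$, and the $j$-th smallest $z_t$ is at least $\max(1,jh/4)$. Therefore
$$h\sum_{t<T}\frac1{z_t}\le\int_0^{4Z}\min(1,4/\zeta)\,d\zeta=4+4\log Z .$$
Substituting into (18) and using $h\le\frac43\eta$ gives
$$\frac Vh-T\le h\Big(12+\frac{40}3\log Z\Big)\le18\eta\,(1+\log Z).\qquad∎$$
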